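# OnceKV: Multi-Round Key-Value Data Collection with One Locally Private Bit per User

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iterative collection of key-value data under local differential privacy (LDP) has two costs: users are divided among the keys, and they must return in every round. We show that both can be avoided for arbitrary statistics. Suppose that each of $d$ keys has its own $\epsilon$-LDP protocol, with $\epsilon\le1$, that questions the same $n$ users for $R$ rounds. Users are drawn independently from a population in which a record holds at most $s$ keys, with arbitrary dependence among keys. Our protocol OnceKV simulates all $d$ protocols in $2R-1$ rounds with $\tilde O(n(s+R))$ users, each of whom is contacted once and sends one $\epsilon$-LDP bit. The known general reduction, applied key by key, needs $O(ndR)$ users. If users may be contacted again, $\tilde O(ns)$ users suffice for constant simulation error. In the worst case over statistics, and for $n\ge CR^2\log^2(2R)/\epsilon^2$, both bounds are optimal up to logarithmic factors.

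## I. INTRODUCTION

Local differential privacy lets a collector learn about a population from reports that users perturb on their own devices. Ye, Hu, Meng and Zheng [1] brought it to key-value data. Their protocol PrivKV has each user report on one sampled key. Its iterative version, PrivKVM, feeds estimates back to the users and questions them again. Many per-key statistics call for such feedback, as two examples show.

- **Percentiles of viewing time.** The threshold to test next for a video depends on the previous answers for that video.
- **A model for each app.** The point at which a gradient is needed depends on the earlier gradients.

Keeping the same users online for many rounds is a recognized weakness of iterative collection [2]. Ye et al. address it with *virtual iterations*, which the collector computes without the users. That method relies on a recurrence specific to their mean estimator. We study the general question behind it: given any multi-round protocol for one key, how many users are needed to run it on all keys, and must any user be contacted twice?

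The direct solution assigns $n$ users to each of the $d$ keys. Repeated contact can then be removed by the reduction of Joseph, Mao, Neel and Roth [4], at the cost of another factor of up to $R$. That factor is essentially unavoidable for one key [4], so one might expect to pay it for every key. We show that it need only be paid once, and that $d$ can be replaced by the number $s$ of keys in a record.

We assume i.i.d. users and $\epsilon\le1$, and make three contributions.

- We convert any $R$-round LDP protocol into $R$ rounds of population averages with Gaussian noise. The total squared contribution of each possible input is $\tilde O(n\epsilon^2)$, which grows only polylogarithmically in $R$ (Theorem 4.3).
- We build OnceKV, which serves all keys with $\tilde O(n(s+R))$ one-bit users (Theorem 5.2). A variant, RecallKV, contacts users repeatedly and needs $\tilde O(ns)$ of them for constant error (Theorem 6.1).
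- We show that both bounds are optimal up to logarithmic factors in the worst case over statistics, when $n\ge CR^2\log^2(2R)/\epsilon^2$ (Theorem 7.1). In this range, forbidding repeated contact raises the worst-case cost by a factor $\tilde\Theta(1+R/s)$.

TABLE I. COST OF SERVING ALL KEYS, AT CONSTANT SIMULATION ERROR

| Solution | Users | Replies per user |
|---|---|---|
| Separate users for each key | $nd$ | $R$ |
| The same, followed by [4] (budget $3\epsilon$) | $O(ndR)$ | one |
| OnceKV | $\tilde O(n(s+R))$ | one bit |
| RecallKV | $\tilde O(ns)$ | $R$ |

Table I compares the solutions. Section II discusses earlier work, and Section III defines the problem. Section IV gives the conversion to averages. Sections V and VI present the two protocols, Section VII proves the lower bounds, and Section VIII concludes.

## II. RELATED WORK

Work on key-value data has concentrated on frequencies and means. Gu et al. [2] give a one-round protocol based on padding and sampling. Zhou et al. [3] use random signs and clipping to estimate the mean of $s$-sparse vectors with a number of users nearly linear in $s$, and they prove a nearly matching lower bound. We obtain this dependence on $s$ for every statistic that has an LDP protocol.

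Kasiviswanathan et al. [6] simulate local randomizers by statistical queries through rejection sampling. Joseph et al. [4] call a protocol $\kappa$-compositional if the budgets of each user's messages sum to at most $\kappa\epsilon$. For $\epsilon\le1$ they simulate it with $O(\kappa n)$ users in expectation, each replying once with budget $3\epsilon$. This already removes repeated contact from protocols that simply split their budget, as PrivKVM does. In general $\kappa$ can be of order $R$, and they show that the loss is then necessary up to logarithms. Joseph, Mao and Roth [5] obtain an exponential separation when the number of rounds is unrestricted. These results concern a single task. Bun, Nissim and Stemmer [8] study the cost of many simultaneous tasks in the central model.

We borrow several tools. Drawing a user's next message from its posterior law by rejection sampling comes from [4], [6]. Per-record budgets and filters come from Feldman and Zrnic [9], and dyadic decompositions from continual counting [10], [11]. Our reciprocal estimator is a truncation of Voinov's [12]. Our one-bit sampler combines public proposals [14] with the exponential Bernoulli race [13]. Random delays come from packet routing [15]. The main new ingredient is Lemma 4.2, which lets noisy estimates be reused over many rounds without biasing the transcript.

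## III. PRELIMINARIES AND PROBLEM DEFINITION

### A. Local Differential Privacy

In each round of a protocol, the collector broadcasts a message and the users reply simultaneously. A user may be asked to stay silent. A *history* records all broadcasts and replies so far, and a *transcript* is a complete history. For real-valued messages, probabilities below are read as densities.

Let $K_{i,h}(z\mid x)$ be the probability that user $i$ replies $z$, given her input $x$ and the history $h$. Let $L_i^h(x)$ be the product of these probabilities over her replies in $h$. On inputs $x_1,\dots,x_n$, the history $h$ has probability
$$c(h)\prod_i L_i^h(x_i),\tag{1}$$
where $c(h)$ accounts for the collector's randomness.

**Definition 1** ($\epsilon$-LDP). A protocol is $\epsilon$-LDP if $L_i^h(x)\le e^\epsilon L_i^h(x')$ for all users $i$, inputs $x,x'$ and possible histories $h$.

This is the fully interactive model, in which privacy constrains the transcript as a whole. A protocol is *one-shot* if each user replies at most once. Such protocols are also called sequentially interactive.

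### B. Gaussian Query Algorithms

Let $\mathcal X=\mathcal V\cup\{\bot\}$, where $\mathcal V$ is a finite set of values and $\bot$ means that the key is absent. None of our bounds depends on $|\mathcal V|$. We write $Qf$ for the mean of $f$ under a distribution $Q$.

**Definition 2** (query algorithm). In round $t$, a query algorithm chooses a vector-valued function $\phi_t$ on $\mathcal X$, based on its coins and earlier answers. It receives a sample of $\mathcal N(Q\phi_t,I)$. It has *load* $J$ if, on every run, $\phi_t(\bot)=0$ for all $t$ and
$$\sum_t\|\phi_t(x)\|^2\le J\quad\text{for all }x\in\mathcal X.$$

### C. Problem Definition

A *record* is a vector in $\mathcal X^d$ with at most $s$ entries different from $\bot$, where $1\le s\le d$. Users hold independent records from an unknown distribution $P$ with marginals $P_1,\dots,P_d$. Privacy protects the whole record.

For each key $k$ we are given an $\epsilon$-LDP protocol $\Pi_k$ on $\mathcal X$, with at most $n$ users and $R$ rounds.

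**Definition 3** (simulation). A protocol *$\eta$-simulates* $\Pi_1,\dots,\Pi_d$ if, for every $P$, its output is within total variation distance $\eta$ of $d$ independent transcripts, where the $k$-th comes from running $\Pi_k$ on i.i.d. inputs from $P_k$.

A simulation preserves every success probability of the original protocols up to $\eta$. Throughout, $0<\epsilon\le1$, $0<\eta\le1/2$, and
$$\ell=\ln\frac{2ndR}{\epsilon\eta},\qquad \lambda=C_0\ell,\qquad \beta=e^{-\lambda}.$$
The notation $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if it is at most $\beta$ times a fixed polynomial in $n,d,R,\lambda,1/\epsilon,1/\eta$. We choose the absolute constant $C_0$ so large that all negligible quantities below sum to at most $\epsilon\eta/4$.

"Distance" means total variation distance. We use two standard facts. First, $\mathcal N(\mu,I)$ and $\mathcal N(\mu',I)$ are within distance $\|\mu-\mu'\|$. Second, the distance between two sequential processes is at most the sum of the expected distances between their next-step laws. The expectations may all be taken under whichever of the two processes we choose. We call this the *chain rule*.

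## IV. VIRTUAL USERS: FROM PROTOCOLS TO AVERAGES

In this section we fix a single-key protocol $\Pi$ and an unknown distribution $Q$ on $\mathcal X$. The collector will generate the replies of $n$ virtual users from noisy averages.

### A. A Flawed Simulation

Fix a user $i$, whose index we usually omit. For the history $h$ after round $t$, put
$$M_t(x)=\frac{L_i^h(x)}{L_i^h(\bot)},\qquad m_t=QM_t.$$
Then $M_0=1$ and $M_t(\bot)=1$. All values of $M_t$ lie in $[e^{-\epsilon},e^\epsilon]$, an interval of length at most $3\epsilon$. By (1), a transcript $y$ has probability
$$c(y)\prod_i L_i^y(\bot)\,m_{i,R}.\tag{2}$$

Now let $h$ also include the broadcast of round $t+1$. Define $\rho_t(z)=K_{i,h}(z\mid\bot)$ and, on its support,
$$\Delta_t^z(x)=M_t(x)\left(\frac{K_{i,h}(z\mid x)}{\rho_t(z)}-1\right).$$
A reply $z$ gives $M_{t+1}=M_t+\Delta_t^z$. Moreover, $|\Delta_t^z|\le3\epsilon$ and $\sum_z\rho_t(z)\Delta_t^z=0$. Given the history, the true law of the reply is
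$$\rho_t(z)\left(1+\frac{Q\Delta_t^z}{m_t}\right).$$

Querying $\Delta_t^z$ is cheap, because it is an increment of a bounded martingale. The difficulty is the multiplier $1/m_t$. Querying $M_t-1$ afresh in every round can cost load of order $R\epsilon^2$ per virtual user. Reusing one unbiased estimate also fails, since its higher moments then enter the law of the transcript.

### B. Dyadic Multipliers: A Remedy

We first need a nearly unbiased reciprocal. Put $\sigma=10^{-4}\lambda^{-3/2}$ and
$$F(g)=\int_0^{5\lambda}\exp(-\tau g-\sigma^2\tau^2/2)\,d\tau.$$

**Lemma 4.1:** Let $v\in[1/4,3]$ and $Z\sim\mathcal N(0,1)$. The law of $F(v+\sigma Z)$ is within distance $O(\lambda\beta)$ of a law $\nu_v$ that has mean exactly $1/v$ and is supported on $\{a>0:|1/a-v|\le1/(10\lambda)\}$.

PROOF. See Appendix A. □

For $t\ge1$, let $t^-$ be obtained by clearing the lowest nonzero binary digit of $t$. Consider the following *ideal process*. Broadcasts are generated as in $\Pi$. Each virtual user starts with $a_0=1$. For round $t+1$, when $t\ge1$, she draws
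$$a_t\sim\nu_{v_t},\qquad v_t=\frac1{a_{t^-}}+m_t-m_{t^-}.\tag{3}$$
She then replies $z$ with probability $\rho_t(z)w_t(z)$, where
$$w_t(z)=1+a_t\,Q\Delta_t^z.$$
All draws use fresh randomness, and the multipliers $a_t$ are not part of the transcript.

Rule (3) carries the error of the earlier multiplier forward. This is what makes the process exact.

**Lemma 4.2:** The ideal process is well defined, with $a_t\in[1/3,4]$ and $w_t(z)\in[1/12,12]$. Its transcript has exactly the law (2).

PROOF. Each use of (3) adds at most $1/(10\lambda)$ to the error $|1/a_{t^-}-m_{t^-}|$. An integer $t<2R$ has at most $\lambda$ nonzero binary digits. By induction, $v_t$ and $1/a_t$ are within $1/10$ of $m_t$, so both lie in $[1/4,3]$. In the expression
$$w_t(z)=a_t\big[(1/a_t-m_t)+Q(M_t+\Delta_t^z)\big],$$
the bracket also lies in $[1/4,3]$. This gives the stated ranges. We have $\sum_z\rho_t(z)w_t(z)=1$ because the increments have mean zero under $\rho_t$.

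Fix a transcript $y$, which fixes all the numbers $m_{i,t}$. Its probability in the ideal process is
$$c(y)\prod_i L_i^y(\bot)\;\mathbb E\prod_{t=0}^{R-1}\big(1+a_{i,t}(m_{i,t+1}-m_{i,t})\big).\tag{4}$$
Here the expectation integrates the kernels (3) with the numbers $m_{i,t}$ held fixed.

Consider one user. Pad the number of rounds to a power of two by setting $m_t=m_R$ for $t>R$, and write
$$W_{u,w}=\prod_{t=u}^{w-1}\big(1+a_t(m_{t+1}-m_t)\big).$$
We claim that if $w=u+2^j$ and $2^j$ divides $u$, then
$$\mathbb E[W_{u,w}\mid a_0,\dots,a_u]=1+a_u(m_w-m_u).\tag{5}$$

The case $j=0$ is immediate. For $j\ge1$, let $r=u+2^{j-1}$, so that $r^-=u$. Apply the induction hypothesis to $[r,w)$ and then integrate $a_r$. This gives
$$\mathbb E[W_{r,w}\mid a_0,\dots,a_{r-1}]
=1+\frac{m_w-m_r}{1/a_u+m_r-m_u}
=\frac{1+a_u(m_w-m_u)}{1+a_u(m_r-m_u)}.$$
The right side depends on no multiplier other than $a_u$. The factor $W_{u,r}$ is determined by $a_0,\dots,a_{r-1}$. By induction, its mean given $a_0,\dots,a_u$ is the last denominator. This proves (5).

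On the whole time interval, (5) equals $1+(m_R-1)=m_R$. Hence (4) equals (2). □

### C. The Query Algorithm: Assembling the Pieces

**Algorithm 1: Virtual Users**

Set $a_0=1$ for each virtual user. For $t=0,\dots,R-1$, generate the next broadcast of $\Pi$. Then do the following for all virtual users in parallel.

1. Draw $q=\lceil13\lambda\rceil$ independent proposals $z_1,\dots,z_q$ from $\rho_t$.
2. Query each $\Delta_t^{z_j}/\sigma$ and, if $t\ge1$, also $(M_t-M_{t^-})/\sigma$. Multiply the answers by $\sigma$ and call them $G_j$ and $G$.
3. If $t\ge1$, set $a_t=F(1/a_{t^-}+G)$.
4. Accept each proposal independently with probability $(1+a_tG_j)/13$, clipped to $[0,1]$. The reply is the first accepted proposal, or $z_1$ if there is none.

The queries for one value of $t$ do not depend on one another's answers, so they form a single vector query.

**Theorem 4.3:** For every $\epsilon$-LDP protocol $\Pi$ with $n$ users and $R$ rounds, there is an $R$-round query algorithm of load $J=O(n\epsilon^2\lambda^5)$ whose output, for every $Q$, is within negligible distance of the transcript of $\Pi$.

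PROOF. *Accuracy.* We compare Algorithm 1 with the ideal process at any state that the ideal process can reach. By Lemma 4.1, Step 3 is within distance $O(\lambda\beta)$ of (3).

In Step 4, write $G_j=Q\Delta_t^{z_j}+\sigma Z_j$, and replace $Z_j$ by zero whenever $|Z_j|>2\sqrt\lambda$. This changes the step with probability at most $2q\beta^2$. By the ranges in Lemma 4.2, no clipping now occurs. The modified noise has mean zero, so a proposal $z$ is accepted with probability exactly $w_t(z)/13$. An accepted proposal therefore has law $\rho_tw_t$. All proposals are rejected with probability $(12/13)^q\le\beta$.

The chain rule and Lemma 4.2 now show that the output of Algorithm 1 is within negligible distance of (2).

*Load.* All queries vanish at $\bot$. Appendix B shows that, for a suitable $J=O(n\epsilon^2\lambda^5)$ and each fixed $x$, the sum of squared queries at $x$ exceeds $J$ with negligible probability. The bound is uniform in $x$.

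To enforce the load on every run, set the query to zero at $x$ from the first round in which that sum would exceed $J$. In any round, this moves the mean answer by at most $3\sqrt{n(q+1)}/\sigma$ times the $Q$-mass of the affected inputs. Under the unmodified algorithm, that mass has negligible expectation. Another use of the chain rule completes the proof. □

## V. ONCEKV: A ONE-SHOT SOLUTION

We now answer the queries of all keys using real users. Write $[u]_\gamma$ for $u$ clipped to $[-\gamma,\gamma]$.

### A. Gaussian Answers from Single Bits

Let $\Phi$ be a vector-valued function on records with $\|\Phi(x)\|^2\le B$ for all $x$. Put
$$\gamma=\tanh(\epsilon/2),\qquad b=\lceil72\lambda(1+B/\epsilon^2)\rceil,\qquad\psi=\Phi/\sqrt b.$$

**Algorithm 2: One-Bit Gaussian Sampler**

1. For each of $20b$ independent trials, draw $g\sim\mathcal N(0,I)$ and assign a Poisson(2) number of fresh users. If more than $80b$ users are needed in total, return zero.
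2. Each assigned user, holding $x$, sends 1 with probability $(1+[\langle g,\psi(x)\rangle]_\gamma)/2$ and sends 0 otherwise.
3. A trial succeeds if none of its users sends 0. Return $b^{-1/2}$ times the sum of the vectors $g$ from the first $b$ successful trials. If there are too few successes, return zero.

**Lemma 5.1:** Algorithm 2 is $\epsilon$-LDP, takes one round, and uses at most $80b$ users. Its output is within distance $O(b\beta)$ of $\mathcal N(P\Phi,I)$.

PROOF. Privacy follows from $(1+\gamma)/(1-\gamma)=e^\epsilon$.

First ignore the limits on users and trials. Put $u(g)=P[\langle g,\psi\rangle]_\gamma$. By the Poisson generating function, a trial with vector $g$ succeeds with probability $e^{u(g)-1}\ge e^{-2}$. The successful vectors are thus i.i.d., with density proportional to $e^{u(g)}$ relative to $\mathcal N(0,I)$. By Chernoff bounds, the two limits affect the output with probability $O(\beta)$.

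Let $\mu=P\psi$. Since $\gamma\ge\epsilon/3$, the Gaussian variable $\xi_x=\langle g,\psi(x)\rangle$ has variance at most $\gamma^2/(8\lambda)$. Hence $\Pr(|\xi_x|>\gamma)\le2\beta^4$. Taking norms over $g\sim\mathcal N(0,I)$, Minkowski's and Hölder's inequalities give
$$\|u(g)-\langle g,\mu\rangle\|_2\le\max_x\|\xi_x\|_4\Pr(|\xi_x|>\gamma)^{1/4}=O(\beta).$$
As $|u|\le1$ and $\|\mu\|\le1$, Cauchy–Schwarz yields
$$\|e^{u(g)}-e^{\langle g,\mu\rangle}\|_1
\le\|u(g)-\langle g,\mu\rangle\|_2\,\|e+e^{\langle g,\mu\rangle}\|_2=O(\beta).$$

The function $e^{\langle g,\mu\rangle}$ has integral at least 1 and normalizes to $\mathcal N(\mu,I)$. Each successful vector is therefore within distance $O(\beta)$ of that law. The scaled sum of $b$ exact samples has law $\mathcal N(\sqrt b\,\mu,I)=\mathcal N(P\Phi,I)$. □

### B. Staggering the Keys

A record has total load at most $sJ$, but all of it may fall in one round. That round may differ from record to record, so provisioning every round for load $sJ$ would lose a factor of $R$. Random starting times spread the load, however the keys are correlated.

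**Algorithm 3: OnceKV**

1. Convert each $\Pi_k$ into a query algorithm $A_k$ of load $J$ by Theorem 4.3.
2. Draw independent delays $D_k$ uniformly from $\{0,\dots,R-1\}$. Set $B=J(2s/R+\lambda)$.
3. In round $\tau=1,\dots,2R-1$, call key $k$ active if $1\le\tau-D_k\le R$. Let $\Phi_\tau(x)$ concatenate the queries $\phi_{k,\tau-D_k}(x_k)$ of the active keys. Run Algorithm 2 with fresh users on
$$\bar\Phi_\tau(x)=\Phi_\tau(x)\,\mathbf 1\{\|\Phi_\tau(x)\|^2\le B\},$$
and give each active $A_k$ its block of the answer.
4. Return the outputs of $A_1,\dots,A_d$.

### C. Privacy and Accuracy Analysis

**Theorem 5.2:** Let $\epsilon\le1$, and let $\Pi_1,\dots,\Pi_d$ be any $\epsilon$-LDP single-key protocols with at most $n$ users and $R$ rounds. For i.i.d. records with at most $s$ keys, OnceKV is a one-shot $\epsilon$-LDP protocol that $\eta$-simulates them. It takes $2R-1$ rounds and uses
$$O\big(n(s+R)\,\ell^7\big)$$
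users, each of whom sends at most one bit.

PROOF. Each user takes part in one call to Algorithm 2, which gives privacy. The number of users is at most
$$80b(2R-1)=O\big(R\lambda+J\lambda(s+R\lambda)/\epsilon^2\big)=O\big(n(s+R)\ell^7\big).$$

For accuracy, consider the exact execution in which round $\tau$ is answered by $\mathcal N(P\Phi_\tau,I)$. Here each $A_k$ is driven by its own coins and its own Gaussian noise. The $d$ runs are therefore independent of one another and of the delays. By Theorem 4.3, their joint output is within negligible distance of the target.

Condition on these runs, and fix a record $x$ and a round $\tau$. Queries vanish at $\bot$, so at most $s$ keys contribute to $\|\Phi_\tau(x)\|^2/J$. Over the delays, these contributions are independent and lie in $[0,1]$. Each has mean at most $1/R$. Using $e^u\le1+2u$ on $[0,1]$, we obtain
$$\Pr\big(\|\Phi_\tau(x)\|^2>B\big)\le e^{2s/R-B/J}=\beta.$$
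Since $\|\Phi_\tau(x)\|\le\sqrt{sJ}$ always, averaging over $x\sim P$ gives
$$\mathbb E\|P\Phi_\tau-P\bar\Phi_\tau\|\le\sqrt{sJ}\,\beta.$$

Apply Lemma 5.1 and the chain rule, with expectations under the exact execution. The actual execution is within distance $O(R(b+\sqrt{sJ})\beta)$ of it, which is negligible. □

The theorem also applies to protocols that process several keys together.

**Corollary 5.3:** Let $\Pi$ be any $\epsilon$-LDP protocol for records with $d_0$ keys, using $n$ users and $R$ rounds. If $d$ is a multiple of $d_0$ and $d\ge Rd_0$, then the executions of $\Pi$ on the $d/d_0$ blocks of keys can be $\eta$-simulated by a one-shot $\epsilon$-LDP protocol with $O((n/d_0)\ell^7)$ users per key.

PROOF. Treat each block as one key, and apply Theorem 5.2 with $s=d/d_0\ge R$. □

Thus any per-key cost attained by questioning users repeatedly is attained, up to logarithmic factors, by one-shot collection on $R$ times as many keys.

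## VI. RECALLKV: A VARIANT FOR RETURNING USERS

If users can return, the additive term $nR$ disappears. RecallKV runs $A_1,\dots,A_d$ without delays on the same
$$N=\lceil sJ(512\lambda/\epsilon^2+1/\eta^2)\rceil$$
users. Let $\Phi_t$ concatenate the queries of round $t$. A user holding $x$ sets
$$u_t=\Phi_t(x)/\sqrt N,\qquad\Lambda_t(g)=\langle g,u_t\rangle-\|u_t\|^2/2.$$
She sends a vector $g_t$ whose density relative to $\mathcal N(0,I)$ is proportional to $\exp([\Lambda_t(g)]_{\epsilon/8})$. Once the running sum of $[\Lambda_t(g_t)]_{\epsilon/8}$ leaves $[-\epsilon/8,\epsilon/8]$, she sends only $\mathcal N(0,I)$ noise. The collector answers each query with $N^{-1/2}$ times the sum of the reports.

**Theorem 6.1:** Under the assumptions of Theorem 5.2, RecallKV is $\epsilon$-LDP and $\eta$-simulates $\Pi_1,\dots,\Pi_d$. It takes $R$ rounds and uses $O(ns(\ell^6+\epsilon^2\ell^5/\eta^2))$ users.

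PROOF. On every run, $\sum_t\|u_t\|^2\le sJ/N\le\epsilon^2/(512\lambda)$. Hence $\Pr(|\Lambda_t|>\epsilon/8)\le2\beta$ under both $\mathcal N(0,I)$ and $\mathcal N(u_t,I)$. Clipping therefore changes $e^{\Lambda_t}$ by $O(\beta)$ in $L^1(\mathcal N(0,I))$, and each normalizing constant is $1+O(\beta)$.

A user's total log-likelihood relative to pure noise thus has absolute value at most $\epsilon/4+O(R\beta)\le\epsilon/2$. This proves privacy.

Now consider the unclipped protocol, in which every report is drawn from $\mathcal N(u_t,I)$. A user's running sum of $\Lambda_t(g_t)$ is a martingale plus a drift of at most $\epsilon/16$. The martingale has conditionally Gaussian increments of total variance at most $\epsilon^2/(512\lambda)$. By the exponential maximal inequality, the sum leaves $[-\epsilon/8,\epsilon/8]$ with probability at most $2\beta$. So RecallKV is within distance $O(NR\beta)$ of the unclipped protocol.

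Given the users' empirical distribution $\hat P$, the unclipped protocol supplies exact Gaussian answers for $\hat P$. The KL divergence of the run under $P$ from the run under $\hat P$ is
$$\tfrac12\,\mathbb E\sum_t\|(\hat P-P)\Phi_t\|^2.$$
This expectation is over the run under $P$, which is independent of the sample. Its average over the sample is therefore at most $sJ/(2N)\le\eta^2/2$. Pinsker's and Jensen's inequalities bound the distance by $\eta/2$. All remaining errors are negligible. □

## VII. LOWER BOUNDS

A *task* specifies a set of acceptable answers for each distribution on $\mathcal X$. Call it *$(n,R)$-easy* if an $\epsilon$-LDP protocol with $n$ users and at most $R$ rounds solves it with probability at least $0.9$. A protocol on records *serves all keys* if, for every $P$ and $k$, its $k$-th answer is acceptable for $P_k$ with probability at least $2/3$.

Take $\eta=1/5$ in Theorems 5.2 and 6.1. For every $(n,R)$-easy task, all keys can then be served by $\tilde O(n(s+R))$ one-shot users or by $\tilde O(ns)$ returning users.

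The matching lower bounds adapt known hard problems. The first is mean estimation, as in Duchi and Rogers [7]. The second is *multi-party pointer jumping* [4]. An instance is a complete $R^4$-ary tree with $R$ levels of pointers, in which each internal node points to one child. With probability $1/2$ a user holds $\bot$. Otherwise she holds a uniformly random level and all its pointers. The goal is to output the path from the root. Joseph et al. [4] prove that a one-shot $\epsilon'$-LDP protocol that succeeds with probability $2/3$ on every instance needs
$$\Omega\!\left(\frac{R^3}{(e^{\epsilon'}-1)^2\log R}\right)\tag{6}$$
users.

**Theorem 7.1:** There is an absolute constant $C$ such that the following hold for all $\epsilon\le1$ and $1\le s\le d$.

(a) If $n\ge C/\epsilon^2$, there is an $(n,1)$-easy task for which every $\epsilon$-LDP protocol serving all keys needs $\Omega(ns)$ users.

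(b) If $n\ge CR^2\log^2(2R)/\epsilon^2$, there is an $(n,R)$-easy task for which every one-shot $\epsilon$-LDP protocol serving all keys needs $\Omega(ns+nR/\log^3(2R))$ users.

Neither bound restricts the number of rounds or the length of replies.

PROOF. (a) Let values be $\pm1$ with mean $\pm\alpha$, where $\alpha=7/(\epsilon\sqrt n)\le1/2$. The task is to find the sign of the mean, and any answer is acceptable on other distributions. Randomized response and Hoeffding's inequality show that it is $(n,1)$-easy.

Let every record hold the first $s$ keys, with independent values of mean $\alpha$, and call this law $P$. Let $P^{(k)}$ be the same law with the mean of key $k$ negated. The functions $\chi_k=dP^{(k)}/dP-1$ are orthogonal in $L^2(P)$, have mean zero, and satisfy $P\chi_k^2\le6\alpha^2$.

For a transcript $y$ of an $N$-user protocol, put
$$r_{ik}=\frac{P^{(k)}L_i^y}{PL_i^y}-1=P\left[\chi_k\left(\frac{L_i^y}{PL_i^y}-1\right)\right].$$
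Privacy and Bessel's inequality give $\sum_kr_{ik}^2\le24\alpha^2\epsilon^2$.

Under $P$ we have $\mathbb E r_{ik}=0$, because $1+r_{ik}$ is the likelihood ratio for changing the distribution of user $i$ alone. Also $1+r_{ik}\ge1/e$, so $-\ln(1+r_{ik})\le-r_{ik}+O(r_{ik}^2)$. By (1), the KL divergences between the transcript laws under $P$ and $P^{(k)}$ sum to
$$\sum_k\mathbb E\sum_i-\ln(1+r_{ik})=O(N\alpha^2\epsilon^2)=O(N/n).$$
If the protocol serves all keys, Pinsker's inequality makes each of these $s$ divergences at least $2/9$. Hence $N=\Omega(ns)$.

(b) We may use whichever of two tasks gives the larger bound. By (a), it suffices to prove $\Omega(nR/\log^3R)$ for large $R$. Put a pointer-jumping instance on one key, and replace each input by $\bot$ with probability $1-p$.

To solve this task, divide the users into $\lceil4\log_2R\rceil$ groups, one for each bit of a pointer. In round $t$, a user who holds level $t$ reports her group's bit of the pointer at the current node, correctly with probability $(1+\epsilon/3)/2$. Every other reply is a fair bit. The collector takes the majority in each group and moves to the indicated child.

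Each user's likelihood relative to fair bits lies in $[1-\epsilon/3,1+\epsilon/3]$, so the protocol is $\epsilon$-LDP. By Hoeffding's inequality and a union bound, $CR^2\log^2R/(p\epsilon)^2$ users suffice for success probability $0.9$. Choose $p\le1$ so that this number equals $n$.

Conversely, take a one-shot $\epsilon$-LDP protocol for this task. It solves the original pointer-jumping problem if each user performs the replacement privately. That replacement reduces the likelihood ratio of her reply to at most $1+p(e^\epsilon-1)\le1+2p\epsilon$. By (6), the protocol needs
$$\Omega\big(R^3/((p\epsilon)^2\log R)\big)=\Omega(nR/\log^3R)$$
users. □

## VIII. CONCLUSION

For i.i.d. users and $\epsilon\le1$, any multi-round LDP protocol for one key can be run on all keys with one bit from each user and fewer than twice as many rounds. The number of rounds and the number of keys per record enter the cost additively. Once $s\ge R$, and for $n\ge C/\epsilon^2$, repeated contact improves the worst-case cost by at most logarithmic factors.

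Our bounds count users and their replies. The constants and logarithmic factors are large, and the broadcasts are long, so we make no claim of practical efficiency. It remains open whether the dependence on $\log R$ is necessary, and what the optimal one-shot cost is when $n\epsilon^2$ is much smaller than $R^2$.

## APPENDIX

### A. Proof of Lemma 4.1

PROOF. Let $g=v+\sigma Z$. The Gaussian moment generating function gives
$$\mathbb EF(g)=\int_0^{5\lambda}e^{-\tau v}\,d\tau,$$
which is within $4\beta$ of $1/v$. Since $\sigma^2\tau/2\le1/8$ on the range of integration, Minkowski's inequality gives
$$\|F(g)\|_2\le\int_0^{5\lambda}e^{-\tau v+\sigma^2\tau^2/2}\,d\tau\le8.$$

Let $E$ be the event $|Z|\le2\sqrt\lambda$, which fails with probability at most $2\beta^2$. On $E$ we have $|g-v|\le2\cdot10^{-4}/\lambda$ and $g\ge1/5$. Therefore, for $C_0$ large,
$$|F(g)-1/v|\le\frac{\sigma^2}{g^3}+\frac{e^{-5\lambda g}}g+\frac{|g-v|}{gv}\le\delta,\qquad\delta=\frac1{200\lambda}.$$

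Let $F'$ equal $F(g)$ on $E$ and $1/v$ otherwise. By Cauchy–Schwarz, $\mathbb EF'-1/v=O(\beta)$. Mix the law of $F'$ with a point mass at $1/v+\delta$ or $1/v-\delta$, on the side opposite to this bias. A mixing weight of $O(\beta/\delta)$ makes the mean exactly $1/v$.

The resulting law $\nu_v$ is within distance $O(\lambda\beta)$ of the law of $F(g)$. On its support,
$$|1/a-v|\le\frac{3\delta}{1/3-\delta}\le\frac1{10\lambda}.\qquad\square$$

### B. The Load Bound in Theorem 4.3

PROOF. We use an elementary tail bound. Suppose that adapted variables $S_j\in[0,\omega]$ satisfy $\mathbb E[\sum_{j>j_0}S_j\mid\mathcal F_{j_0}]\le\omega$ for every $j_0\ge0$. Then, for every positive integer $u$,
$$\Pr\Big(\sum_jS_j>3\omega u\Big)\le2^{-u}.\tag{7}$$
Indeed, when the sum first exceeds $3\omega(u-1)$, it overshoots by at most $\omega$. By Markov's inequality, it then gains more than $2\omega$ with conditional probability at most $1/2$.

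Fix an input $x$ and a virtual user $i$, and put $\omega=9\epsilon^2$. First run $\Pi$ with user $i$ holding $\bot$ and all other inputs drawn from $Q$. Let $\mathcal F_t$ be the history through the broadcast of round $t+1$, and let $\mathcal F_R$ be the whole transcript. Then $M_t(x)$ is a martingale confined to an interval of length $3\epsilon$. Its conditional variances are
$$V_t=\sum_z\rho_t(z)\Delta_t^z(x)^2.$$

By orthogonality of martingale increments, (7) applies to the variables $V_t$. It also applies to the squared increments of $M_t(x)$ along any fixed grid of times. The intervals $(t^-,t]$ are distinct cells of at most $\lambda$ dyadic grids. Thus, except with probability $O(\lambda\beta)$,
$$\sum_tV_t=O(\epsilon^2\lambda),\qquad
\sum_{t\ge1}\big(M_t(x)-M_{t^-}(x)\big)^2=O(\epsilon^2\lambda^2).\tag{8}$$

The true transcript law has density $m_{i,R}\le e$ with respect to the law just considered. The event (8) depends only on the transcript, and the output of Algorithm 1 is within negligible distance of the true law. Hence (8) also holds in Algorithm 1, except with negligible probability.

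It remains to account for the proposals. In Algorithm 1, the variable
$$T_t=\frac1q\sum_{j=1}^q\Delta_t^{z_j}(x)^2$$
lies in $[0,\omega]$ and has conditional mean $V_t$. So the partial products of $\exp((T_t-2V_t)/\omega)$ form a supermartingale. Except with probability $\beta$, this gives
$$\sum_tT_t\le2\sum_tV_t+\omega\lambda.$$

Take a union bound over the $n$ virtual users. Except with negligible probability, the sum of squared queries at $x$ is at most
$$n\sigma^{-2}\cdot O(q\epsilon^2\lambda+\epsilon^2\lambda^2)=O(n\epsilon^2\lambda^5).\qquad\square$$
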